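\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sf}{S_{\mathrm{free}}}
\newcommand{\Sg}{S_{\mathrm{goal}}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\diam}{\operatorname{diam}}

\title{How Slowly Must the Integration Time Decrease?\\
Thresholds for Motion Planners that Sample the Control Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planners that sample the control space grow a tree by applying a random control for a short time. Papadopoulos, Kurniawati and Patrikalakis suggested letting this time decrease slowly to zero, without saying how slowly. We study deterministic nonincreasing integration times $\Delta_j\to0$ for planners without pruning, over all problems in dimension $d\ge2$ with Lipschitz dynamics and running cost and with open free and goal regions. Uniform node selection is asymptotically optimal exactly when $\sum\Delta_j/j=\infty$. For nearest-node (RRT) selection the answer depends on the norm. With the $L_1$ norm, or any norm whose unit ball has a vertex, RRT is probabilistically complete exactly when $\sum\Delta_j^{d}=\infty$. With the Euclidean norm the weaker condition $\sum\Delta_j^{(d+1)/2}=\infty$ suffices. Replacing a norm by an equivalent one can therefore destroy completeness. RRT in state-cost space, with state distance and cost difference added, is asymptotically optimal exactly when $\sum\Delta_j^{d+1}=\infty$. The failures already occur for a fully actuated single integrator in an empty convex region. For a small constant integration time $\Delta$, one such problem takes $\Theta(\Delta^{-d})$ iterations in the $L_1$ norm and $O(\Delta^{-(d+1)/2})$ in the Euclidean norm.
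\end{abstract}

\section{Introduction}

We consider planning for a robot whose dynamics can be simulated but for which no steering function is available. The planner repeatedly selects a node of a tree, draws a random control, and integrates the dynamics from that node. The designer has to choose the selection rule and the integration time.

\citet{PKP} analyzed the rule that selects nodes uniformly. They stated that asymptotic optimality calls for integration times that are either random or slowly decreasing to zero, and they expected RRT-style selection to behave similarly. Later analyses took up the first option, with a maximum duration that stays fixed. We take up the second and ask which decreasing schedules $\Delta_1\ge\Delta_2\ge\cdots$ work.

The sum $\sum\Delta_j$ must diverge, or the tree has bounded length. How much more is needed measures how well a rule keeps its attention on the frontier of the tree. The usual argument for RRT is that frontier nodes have large Voronoi cells. We find that, for short steps, the strength of this effect depends on the shape of the unit ball. In the $L_1$ norm a few sideways children confine the cell of a node to a thin column, even if everything ahead of the node is unexplored.

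All results below concern planners without pruning and Lipschitz problems in dimension $d\ge2$ with open free and goal regions. Schedules are deterministic and nonincreasing, and tend to zero unless we call them constant. Our contributions are the following.
\begin{itemize}
\item We find the exact conditions on the schedule for three planners (Theorem~\ref{th:main}). They are $\sum\Delta_j/j=\infty$ for optimality of uniform selection, $\sum\Delta_j^d=\infty$ for completeness of RRT in a norm with a vertex, and $\sum\Delta_j^{d+1}=\infty$ for optimality of state-cost RRT in an additive norm.
\item We show that equivalent norms give inequivalent planners. With $\Delta_j=j^{-2/(d+1)}$, Euclidean RRT solves every feasible problem almost surely. With the same schedule, $L_1$ RRT can run forever, with probability as close to one as we like, on an obstacle-free single integrator.
\item For a constant integration time $\Delta\to0$ and a norm with a vertex, we show that $\Delta^{-d}$ is the exact worst-case order of the number of iterations to a first solution (Theorem~\ref{th:rate}).
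\item We show that no rule fixed independently of the sampled controls improves on the uniform threshold for optimality. In contrast, Euclidean RRT attains the best possible threshold, $\sum\Delta_j=\infty$, if it reuses its targets (Theorems~\ref{th:blind} and~\ref{th:atoms}).
\end{itemize}
For Euclidean RRT with fresh uniform targets we prove only a sufficient condition, and its exact threshold remains open.

Section~\ref{s:related} reviews earlier work. Sections~\ref{s:problem} and~\ref{s:planners} define the problems and the planners. Section~\ref{s:analysis} contains the analysis, and Section~\ref{s:summary} discusses what is left open.

\section{Related Work}
\label{s:related}

Asymptotic optimality of uniform selection was studied by \citet{PKP} and, with random durations, by \citet{LLB}. Kinodynamic RRT is due to \citet{LK}. \citet{KS} showed that a version with a fixed step and best-input extension is not probabilistically complete. \citet{K19} analyzed completeness with random controls and durations, assuming explicitly that the maximum duration does not depend on the iteration count. \citet{HZ} proposed running feasible planners in state-cost space, and \citet{K20} analyzed the single-tree version, AO-RRT, in weighted Euclidean norms. These RRT analyses give failure bounds that are exponential in the number of iterations for a fixed maximum duration. They give no lower bounds in terms of that duration. Deterministic forward searches \citep{PF,DH} fix a resolution for each search, whereas here one tree is grown with ever shorter steps.

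More is known about the step size $\eta$ of geometric RRT, which moves straight toward its target. The proof of \citet{K19} gives order $\eta^{-(d+1)}$ iterations among obstacles. For the Euclidean RRT in an empty cube, \citet{AD} obtain a covering time $\Theta(\eta^{-d}\log(1/\eta))$ and a bound $O(\eta^{-3/2})$ for reaching a fixed region. This is the closest quantitative work that we know. Our Euclidean upper bound has the same exponent $3/2$ when $d=2$, and it allows obstacles, dynamics and random controls. Our $\Delta^{-d}$ lower bound is for merely reaching a fixed large region, not for covering.

The practical sensitivity of RRT to its metric is well known \citep{CL,ASH}. \citet{LS} point out that an RRT$^*$ which extends along Manhattan paths does not minimize Euclidean length. In our setting the dynamics, the cost and the law of the controls are the same for both norms, and only the nearest-node query changes. We know of no earlier result in which this change decides completeness.

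Several of our tools are standard. Following a reference path with Gronwall's inequality is common to the analyses above. Summing exponential weights over a tree is the first-moment method for branching random walks \citep{Big}. A soft maximum with decreasing temperature is familiar from online learning \citep{CBL}. Appendix~B adapts the extremal aiming argument of \citet{KrS}. The new ingredient is a weight that records in which directions a node has not yet been shielded by its own children.

\section{Problem Definition}
\label{s:problem}

Fix $d\ge2$. The state $x\in\R^d$ and the accumulated cost $c$ obey
\[
\dot x=f(x,u),\qquad \dot c=g(x,u),\qquad x(0)=x_0,\quad c(0)=0,\quad u\in U .
\]
The set $U\subset\R^m$ is compact and is the closure of its interior. The functions $f$ and $g\ge0$ are bounded and Lipschitz on $\R^d\times U$. The free region $\Sf\ni x_0$ is bounded and open, and the goal $\Sg\subset\Sf$ is open and does not contain $x_0$.

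A measurable control $\phi:[0,T]\to U$ is \emph{admissible} if its path stays in $\Sf$ and ends in $\Sg$. A \emph{problem} consists of these data, with at least one admissible control, together with a number $c_{\max}>D^*$. Here $D^*$ is the infimum of the costs of admissible controls. Only state-cost planners use $c_{\max}$.

\section{Planners that Sample the Control Space}
\label{s:planners}

\subsection{Algorithm Description}

A \emph{schedule} is a deterministic sequence $\Delta_1\ge\Delta_2\ge\cdots>0$. The tree starts with the root $x_0$. Iteration $j\ge1$ has three steps.
\begin{enumerate}
\item Select a node.
\item Draw $u_j$ uniformly from $U$ and draw $\xi_j$, independently of each other, of the past and of the selection. Apply $u_j$ from the selected node for time $\xi_j\Delta_j$.
\item If the whole edge lies in $\Sf$, add its endpoint and record its cost.
\end{enumerate}
Either $\xi_j=1$ for all $j$, or the $\xi_j$ are uniform on $(0,1]$. All results hold in both cases. Nodes are never removed. We consider three selection rules.
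\begin{itemize}
\item \emph{Uniform} selects a node uniformly at random.
\item \emph{RRT} draws a fresh target uniformly from $\Omega=\Sf$ and selects the nearest node in a given norm on $\R^d$.
\item \emph{State-cost RRT} draws a fresh target uniformly from $\Omega=\Sf\times[0,c_{\max}]$ and selects the node whose pair $(x,c)$ is nearest in a given norm on $\R^{d+1}$.
\end{itemize}
Ties go to the oldest node. Let $V_N$ be the node set after $N$ iterations, and let $D_N$ be the least cost of a node of $V_N$ in the goal, or $\infty$ if there is none. A planner, with its schedule, is \emph{complete} if on every problem $D_N$ is almost surely eventually finite. It is \emph{asymptotically optimal} if on every problem $D_N\to D^*$ almost surely.

Multiplying $f$ and $g$ by a constant has the same effect as multiplying the schedule by that constant. We call this \emph{rescaling time}.

\subsection{Norms}

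\begin{Definition}
A norm on $\R^k$ \emph{has a vertex} if there are a unit vector $\nn$, a hyperplane $H$ through $0$ not containing $\nn$, and $\alpha\in(0,1]$ such that
\begin{equation}
\|x+z\nn\|\ge|z|+\alpha\|x\|\qquad(x\in H,\ z\in\R).
\label{e:vertex}
\end{equation}
A norm on state-cost space is \emph{additive} if it has the form $\|x\|+\omega|c|$, with $\omega>0$ and any norm on the states.
\end{Definition}

The $L_1$ norm and the additive norms satisfy \eqref{e:vertex} with $\alpha=1$. Every polyhedral norm, such as $L_\infty$, also has a vertex. To see this, let $\nn$ be a vertex of the unit ball and let $\nn+H$ touch the ball only there. Then $x\mapsto\|\nn+x\|$ is convex and piecewise linear on $H$, with its only minimum at $0$. It is therefore at least $1+\alpha\|x\|$ for some $\alpha>0$, and homogeneity gives \eqref{e:vertex}.

\section{Analysis}
\label{s:analysis}

We first bound from below the speed at which a tree follows a reference path. We then bound from above the speed at which it advances on two simple problems. Comparing the bounds gives the thresholds.

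For RRT put $k=d$, $q=x$ and $F=f$. For the other two rules put $k=d+1$, $q=(x,c)$ and $F=(f,g)$. We regard nodes as points of $\R^k$ and use the planner's norm, or any norm for the Uniform rule.

\subsection{Following a Reference Path}
\label{s:upper}

If $k=d$, let $O=\Sf$ and $G=\Sg$. If $k=d+1$, fix $\delta>0$ and let
\[
O=\Sf\times(-\infty,c_{\max}),\qquad G=\Sg\times(-\infty,D^*+\delta).
\]
Some control has a path that stays in $O$ and ends in $G$. Both sets are open, and piecewise constant controls are dense in $L^1$. By Gronwall's inequality we may thus take the control to be right-continuous and piecewise constant. Extending it slightly, we obtain $T>0$, $r\in(0,1]$ and a control $\phi$ on $[0,T+r]$ with $K<\infty$ switches, whose path $\gamma$ has the following property. The closed ball of radius $3r$ about $\gamma(t)$ lies in $O$ for all $t$, and in $G$ for $T\le t\le T+r$. Let $L\ge1$ be a Lipschitz constant of $F$ in each argument. Define
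\[
\pi_j=\begin{cases}
1/j&\text{for Uniform},\\
\Delta_j^{(k-1)/2}&\text{for the two RRT rules in the Euclidean norm},\\
\Delta_j^{k-1}&\text{for the two RRT rules in any other norm}.
\end{cases}
\]

\begin{Lemma}
\label{l:select}
For each $\eta\in(0,r]$ there is $b>0$ with the following property. Suppose that $\Delta_j\le1$, that $\bar q$ is a point of $\gamma$, and that some $v\in V_{j-1}$ satisfies $\|v-\bar q\|\le\rho$, where $\eta\le\rho\le r$. Then, given the past, iteration $j$ selects a node within $\rho+\eta\Delta_j$ of $\bar q$ with probability at least $b\pi_j$.
\end{Lemma}

\begin{proof}
Uniform selects $v$ itself with probability at least $1/j$. For the other rules put $a=\eta\Delta_j$ and
\[
E=\{y:\|y-\bar q\|+\|y-v\|\le\rho+a\}.
\]
If the target $y$ lies in $E$, its nearest node $v_1$ satisfies
\[
\|v_1-\bar q\|\le\|v_1-y\|+\|y-\bar q\|\le\|v-y\|+\|y-\bar q\|\le\rho+a .
\]
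The set $E$ lies within $2r$ of $\bar q$, hence in $O$. It is symmetric about $(v+\bar q)/2$, whose cost coordinate, if there is one, is nonnegative. So at least half of its volume lies in $\Omega$.

If $\|v-\bar q\|\le\rho/2$, then $E$ contains the ball of radius $\eta/4$ about $\bar q$. Otherwise it contains the $a/2$-neighborhood of the segment from $v$ to $\bar q$, which has length at least $\eta/2$. In both cases its volume is at least a constant times $\Delta_j^{k-1}$. In the Euclidean norm, $E$ is an ellipsoid. One semi-axis is $(\rho+a)/2\ge\eta/2$, and the other $k-1$ are
\[
\tfrac12\sqrt{(\rho+a)^2-\|v-\bar q\|^2}\ge\tfrac12\sqrt{2\rho a}\ge\tfrac12\eta\sqrt{\Delta_j}.\qedhere
\]
\end{proof}

\begin{Lemma}
\label{l:track}
There are $\Delta_*,C_1,c_1>0$, independent of the schedule, such that whenever $\Delta_J\le\Delta_*$ and $N\ge J$,
\[
\Pr(V_N\cap G=\emptyset)\le\exp\Big(\frac{1}{\Delta_J}\Big(C_1-c_1\sum_{j=J}^N\pi_j\Delta_j\Big)\Big).
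\]
\end{Lemma}

\begin{proof}
Choose $\eta>0$ and $0<\Delta_*\le r$ so that
\begin{equation}
e^{L(T+1)}\big(\eta+3L\eta(T+1)+KL\diam(U)\Delta_*\big)\le r .
\label{e:budget}
\end{equation}
We maintain a pair $(s,\rho)$ such that some node is within $\rho$ of $\gamma(s)$. Before iteration $J$ it is $(0,\eta)$, witnessed by the root. While $s<T$, call iteration $j\ge J$ \emph{successful} if the selected node is within $\rho+\eta\Delta_j$ of $\gamma(s)$, if $|u_j-\phi(s)|\le\eta$, and if $\xi_j\ge1/2$.

Consider a successful iteration and let $\tau=\xi_j\Delta_j$, so that $\eta\Delta_j\le2\eta\tau$. By Gronwall's inequality, at each time $t\le\tau$ the new edge is within
\[
\rho^+=e^{L\tau}\big(\rho+3L\eta\tau+\chi L\diam(U)\Delta_*\big)
\]
of $\gamma(s+t)$. Here $\chi=1$ if $\phi$ switches in $(s,s+\tau)$, and $\chi=0$ otherwise. We replace $(s,\rho)$ by $(s+\tau,\rho^+)$. Other iterations leave the pair unchanged.

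The durations of the successful iterations add up to at most $T+r\le T+1$, and at most $K$ of them have $\chi=1$. So \eqref{e:budget} gives $\rho^+\le r$ throughout. Every successful edge is therefore accepted, and the tree has a node in $G$ once $s\ge T$.

Since $\phi$ takes finitely many values, Lemma~\ref{l:select} shows that success has conditional probability at least $b_1\pi_j$ while $s<T$, for a constant $b_1>0$. Let $X_j=\Delta_j/\Delta_J$ if iteration $j$ is successful, and $X_j=0$ otherwise. As $1-e^{-x}\ge x/2$ on $[0,1]$, while $s<T$ we have
\[
\E[e^{-X_j}\mid\text{past}]\le\exp\big(-b_1\pi_j\Delta_j/(2\Delta_J)\big).
\]
Let $A$ be the event that $s<T$ after iteration $N$. Iterating the last inequality gives
\[
\E\Big[\mathbf 1_A\exp\Big(-\sum_{j=J}^NX_j\Big)\Big]\le\exp\Big(-\frac{b_1}{2\Delta_J}\sum_{j=J}^N\pi_j\Delta_j\Big).
\]
On $A$ we have $\sum X_j\le2T/\Delta_J$. The lemma follows with $C_1=2T$ and $c_1=b_1/2$.
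\end{proof}

\subsection{Two Problems Without Obstacles}
\label{s:lower}

Take a norm with a vertex, and let $B$ be the open unit ball of $H$. Write $q=q'+z(q)\nn$ with $q'\in H$, and call $q'$ the \emph{lateral} part of $q$. Put $\beta=\alpha/8$. Both problems below have $f(x,u)=u$ and $x_0=0$, with $0$ in the interior of $U$. Each comes with a linear function $\psi$ that measures progress.

\paragraph{Problem $P_1(\epsilon)$, for RRT.}
The robot can move in every direction but climbs slowly. For $0<\epsilon\le1/2$, let $g=1$ and
\[
\Sf=B+(-1,1)\nn,\quad \Sg=B+(\tfrac12,1)\nn,\quad U=2\overline B+[-1,\epsilon]\nn,\quad \psi(q)=z(q)/\epsilon .
\]
Every node in the goal has $\psi>1$.

\paragraph{Problem $P_2$, for state-cost RRT and for Uniform.}
This is a minimum-time problem. Take an additive norm, with $H=\R^d\times\{0\}$, $\nn=(0,1/\omega)$ and $\alpha=1$. Let $\zeta$ be a linear functional on $\R^d$ of dual norm one, and let
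\[
\Sf=B,\quad \Sg=\{x\in B:\zeta(x)>\tfrac12\},\quad U=2\overline B,\quad g=\kappa:=\beta/\omega .
\]
Then $D^*=\kappa/4$, and $c_{\max}>D^*$ is arbitrary. For $0<\epsilon\le2$ put
\[
\psi(x,c)=\big(\zeta(x)-(2-\epsilon)c/\kappa\big)/\epsilon .
\]
The problem itself does not depend on $\epsilon$. Since $\frac12-\frac14(2-\epsilon)(1+\epsilon/4)\ge\epsilon/8$,
\begin{equation}
D_N\le(1+\epsilon/4)D^*\quad\Longrightarrow\quad\max_{V_N}\psi>1/8 .
\label{e:nearopt}
\end{equation}

In both problems the velocity $F(u)$ does not depend on the state, and $\psi(F(u))\le1$. Define
\[
\mu=\mu(\epsilon)=\E\exp\big(\xi_1\psi(F(u_1))\big).
\]
Then $\mu(\epsilon)\to0$ as $\epsilon\to0$. In $P_1$ this follows from $\mu\le e\epsilon+\E\exp(-\xi_1\Theta/\epsilon)$, where $\Theta$ is an independent uniform variable on $[0,1]$. In $P_2$ it follows by dominated convergence, because $\zeta(u_1)<2$ almost surely.

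So a typical child is much worse than its parent, and the tree can advance only by giving its best nodes many children. We now show that the nearest-node rule rarely does so.

Partition the unit sphere of $H$ into $M$ Borel sets of diameter at most $\beta$. For a node $v$ and a width $h\le1$, the \emph{column} of $v$ is $\{y\in\Omega:\|y'-v'\|\le h\}$. The rest of $\Omega$ splits into $M$ \emph{sectors} of $v$, according to the set that contains $(y'-v')/\|y'-v'\|$. The lateral part of a target is uniform on $B$, so a column has probability at most $h^{k-1}$.

\begin{Lemma}
\label{l:shield}
Consider RRT on $P_1(\epsilon)$ or state-cost RRT on $P_2$, and let $\Delta_j\le h\le1$. Suppose that iteration $j$ selects a node $v$ with $\psi(v)>-1$, and that the target lies in a sector of $v$. Given the past and the target, with probability at least $p=(\beta/2)^k$ the child is accepted and is strictly closer than $v$ to every point of that sector.
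\end{Lemma}

\begin{proof}
Let $y$ be the target, $\theta=(y'-v')/\|y'-v'\|$, $w=F(u_j)$ and $\tau=\xi_j\Delta_j$. Consider the event that
\[
w'=(1-\beta)\theta+\beta(x_1-v')\quad\text{for some }x_1\in B,
\]
and, in $P_1$, that also $-\beta\le z(w)\le0$. In $P_2$ we always have $z(w)=\beta$. The allowed values of $w'$ form a translate of $\beta B$ within distance $3\beta$ of $\theta$, hence inside $2B$. They have probability $(\beta/2)^{k-1}$. The condition on $z(w)$ in $P_1$ is independent of $w'$ and has probability at least $\beta/2$. So the event has probability at least $p$.

On this event, for $0\le t\le\tau$,
\[
v'+tw'=(1-\beta)(v'+t\theta)+\beta\big((1-t)v'+tx_1\big)\in B .
\]
Indeed, $v'+t\theta$ lies between $v'$ and $y'$, and $B$ is convex. In $P_1$ we also have $z(v)>-1/2$, and the edge does not climb and descends by at most $\beta$. Thus the child is accepted.

Now let $y_1$ be any point of the sector, and write $y_1-v=x+z\nn$ with $x\in H$. Then $\lambda=\tau/\|x\|\le1$. Convexity of the norm and \eqref{e:vertex} give
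\[
\|y_1-v-\lambda x\|\le(1-\lambda)\|y_1-v\|+\lambda|z|\le\|y_1-v\|-\alpha\tau .
\]
Moreover $\big\|w-x/\|x\|\big\|\le\beta+3\beta+\beta$. The three terms account for $z(w)$, for $w'-\theta$, and for the diameter of the set of directions. Hence
\[
\|y_1-(v+\tau w)\|\le\|y_1-v\|-(\alpha-5\beta)\tau<\|y_1-v\| .\qedhere
\]
\end{proof}

We will use the soft maximum
\[
\Phi(t)=t\log Z(t),\qquad Z(t)=\sum_vW(v)\,e^{\psi(v)/t},
\]
where the sum is over the current nodes and all weights satisfy $W(v)\ge1$. Clearly $\Phi(t)\ge\max\psi$. Also $Z(t)\ge1$, because the root has $\psi=0$. Finally, \emph{lowering $t$ does not increase $\Phi(t)$}. This is because $\sum W_ia_i^s\le\sum(W_ia_i)^s\le(\sum W_ia_i)^s$ for $s\ge1$ and $a_i>0$.

\begin{Lemma}
\label{l:slow}
Consider RRT on $P_1(\epsilon)$ or state-cost RRT on $P_2$. Suppose that $\Delta_1\le1$ and $2M\mu\le p$. Then
\[
\E\max_{V_N}\psi\le C_2\,\mu\Big(\Delta_1+\sum_{j=1}^N\Delta_j^k\Big),
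\]
where $C_2$ depends only on $k$ and the norm.
\end{Lemma}

\begin{proof}
At iteration $j$, define columns and sectors using the width $h_j$ that is an integer power of two with $\Delta_j\le h_j<2\Delta_j$. Note that $h_j\le1$. Each sector is marked open or closed. A new node has all its sectors open. A sector is closed when the event in the proof of Lemma~\ref{l:shield} occurs for it. Whenever the width changes, all sectors of all nodes are reopened. Nodes are never removed, so a target in a closed sector of $v$ cannot select $v$. Let $M(v)$ be the number of open sectors of $v$, and put
\[
W(v)=1+\frac{2\mu}{p}M(v)\in[1,2].
\]

Consider the change in $Z=Z(\Delta_j)$ during iteration $j$. Condition on the past and on the target, and let $v$ be the selected node. The child, if accepted, has $\psi=\psi(v)+\Delta_j\xi_j\psi(F(u_j))$. Its expected contribution to $Z$ is thus at most $2\mu e^{\psi(v)/\Delta_j}$. There are three cases.
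\begin{enumerate}
\item \emph{The target lies in a sector of $v$, and $\psi(v)>-1$.} That sector is open. By Lemma~\ref{l:shield} it closes with probability at least $p$, which lowers $Z$ by $(2\mu/p)e^{\psi(v)/\Delta_j}$. So the expected net change is at most zero.
\item \emph{The target lies in the column of $v$.} Averaged over the target, this case contributes at most
\[
\sum_v h_j^{k-1}\,2\mu e^{\psi(v)/\Delta_j}\le2^k\mu\Delta_j^{k-1}Z .
\]
\item \emph{The target lies in a sector of $v$, and $\psi(v)\le-1$.} This case contributes at most $2\mu e^{-1/\Delta_j}\le2(k-1)!\,\mu\Delta_j^{k-1}Z$.
\end{enumerate}
Given the past, the new value of $Z$ therefore has mean at most $(1+C\mu\Delta_j^{k-1})Z$, where $C=2^k+2(k-1)!$. By Jensen's inequality, iteration $j$ raises $\Phi(\Delta_j)$ by at most $C\mu\Delta_j^k$ in expectation.

Between iterations we first lower the temperature from $\Delta_j$ to $\Delta_{j+1}$, which does not increase $\Phi$. If the width changes, we then reopen the sectors. This multiplies $Z$ by at most $1+2M\mu/p$, so it raises $\Phi$ by at most $h_{j+1}\cdot2M\mu/p$. Likewise the initial value of $\Phi$ is at most $h_1\cdot2M\mu/p$. The distinct widths add up to at most $2h_1\le4\Delta_1$, so these terms total at most $8M\mu\Delta_1/p$. Summing over the iterations proves the lemma.
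\end{proof}

\begin{Lemma}
\label{l:unif}
For Uniform on $P_2$, with $\Delta_1\le1$ and any $\epsilon\in(0,2]$,
\[
\E\max_{V_N}\psi\le2^d\mu\sum_{j=1}^N\Delta_j/j .
\]
\end{Lemma}

\begin{proof}
Use $W=1$, so that initially $\Phi=0$. Given the past, iteration $j$ multiplies $Z(\Delta_j)$ by a factor of mean at most $1+\mu/|V_{j-1}|$. Hence it raises $\Phi$ by at most $\mu\Delta_j\E[1/|V_{j-1}|]$ in expectation.

From a state $x\in B$, every control in $B-x\subset U$ is accepted, by convexity. These controls have probability $2^{-d}$. So $|V_{j-1}|$ stochastically dominates $1+\mathrm{Bin}(j-1,2^{-d})$, whose reciprocal has mean at most $2^d/j$. Summing, and lowering the temperature between iterations, gives the claim.
\end{proof}

\subsection{Completeness and Optimality}

\begin{thm}
\label{th:main}
Let $d\ge2$, and let the schedule tend to zero.
\begin{enumerate}
\item[(a)] Uniform is complete if and only if it is asymptotically optimal, if and only if $\sum\Delta_j/j=\infty$.
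\item[(b)] In a norm with a vertex, RRT is complete if and only if $\sum\Delta_j^d=\infty$.
\item[(c)] In an additive norm, state-cost RRT is asymptotically optimal if and only if $\sum\Delta_j^{d+1}=\infty$.
\item[(d)] In the Euclidean norm, RRT is complete if $\sum\Delta_j^{(d+1)/2}=\infty$, and state-cost RRT is asymptotically optimal if $\sum\Delta_j^{(d+2)/2}=\infty$.
\end{enumerate}
The conditions in (b) and (c) are sufficient in every norm. If the series in (a) or (b) converges, there are obstacle-free single integrator problems on which the probability of ever finding a solution is arbitrarily small. If the series in (a) or (c) converges, there is such a problem on which almost surely $\lim D_N>D^*$.
\end{thm}

\begin{proof}
Each series is $\sum\pi_j\Delta_j$ for the rule in question. For the Euclidean norm, divergence of the series in (b) or (c) implies divergence of the corresponding series in (d). Suppose that $\sum\pi_j\Delta_j=\infty$. Fix $J$ with $\Delta_J\le\Delta_*$, and let $N\to\infty$ in Lemma~\ref{l:track}. The tree almost surely reaches $G$. When $k=d+1$ this holds for each $\delta=1,\frac12,\frac13,\dots$, so $D_N\to D^*$ almost surely. This proves all the sufficiency statements.

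Now suppose that the relevant series converges. Rescale time so that $\Delta_1\le1$. By monotone convergence, Lemmas~\ref{l:slow} and~\ref{l:unif} also hold with $N=\infty$.

For (b), Lemma~\ref{l:slow} and Markov's inequality show that, for small $\epsilon$, RRT ever solves $P_1(\epsilon)$ with probability at most $C_2\mu(\epsilon)(\Delta_1+\sum\Delta_j^d)$. This tends to zero with $\epsilon$.

For (c), use $P_2$. By \eqref{e:nearopt} and Lemma~\ref{l:slow}, for every small $\epsilon$,
\[
\Pr(D_N\to D^*)\le8C_2\,\mu(\epsilon)\Big(\Delta_1+\sum\Delta_j^{d+1}\Big).
\]
The left side does not depend on $\epsilon$, so it is zero. Since $D_N$ is nonincreasing and at least $D^*$, its limit exceeds $D^*$ almost surely.

For (a), the same argument with Lemma~\ref{l:unif} gives almost sure suboptimality on $P_2$. For incompleteness take $\epsilon=2$. Then $\mu\le e$, and every goal node has $\psi=\zeta(x)/2>1/4$. The probability of ever finding a solution is at most $2^{d+2}e\sum\Delta_j/j$, which rescaling time makes arbitrarily small.
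\end{proof}

For example, let $\Delta_j=j^{-a}$ with $1/d<a\le2/(d+1)$. Then RRT is complete in the Euclidean norm and incomplete in the $L_1$ and $L_\infty$ norms. If $1/(d+1)<a\le2/(d+2)$, state-cost RRT is asymptotically optimal with the distance $(\|x\|_2^2+c^2)^{1/2}$, but not with $\|x\|_2+|c|$. Uniform fails for every $a>0$. Among the schedules $(\log(j+1))^{-a}$ with $a>0$, it works exactly when $a\le1$.

\subsection{Convergence Rate}

The same lemmas apply to a constant schedule. With uniform $\xi_j$ this is the usual kinodynamic RRT with maximum propagation time $\Delta$. Say that RRT \emph{succeeds} by iteration $N$ if $D_N<\infty$, and that state-cost RRT \emph{succeeds} if $D_N<D^*+\delta$. Recall that $k=d$ in the first case and $k=d+1$ in the second.

\begin{thm}
\label{th:rate}
Let $\Delta_j=\Delta$ for all $j$, and consider either RRT rule.
\begin{enumerate}
\item[(a)] Fix a norm, a problem and $\delta>0$. Let $a=(k+1)/2$ for the Euclidean norm and $a=k$ otherwise. There are $C,\Delta_*>0$ such that, for $\Delta\le\Delta_*$ and $N\ge C\Delta^{-a}$, the probability of no success by iteration $N$ is at most $\exp(-N\Delta^{a-1}/C)$.
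\item[(b)] Fix a norm with a vertex for RRT, or an additive norm for state-cost RRT. There are an obstacle-free single integrator problem and $\delta,C>0$ such that, for all $\Delta\le1$ and all $N$, the probability of success by iteration $N$ is at most $C(\Delta+N\Delta^k)$.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), take $J=1$ in Lemma~\ref{l:track}. The failure probability is at most $\exp((C_1-c_1N\Delta^a)/\Delta)$, and we may take $C=2\max(C_1,1)/c_1$. For (b), fix $\epsilon$ with $2M\mu(\epsilon)\le p$. Apply Lemma~\ref{l:slow} and Markov's inequality to $P_1(\epsilon)$, or to $P_2$ with $\delta=\epsilon D^*/4$.
\end{proof}

Thus, on one fixed problem, the median number of iterations to a first solution is $\Theta(\Delta^{-d})$ in the $L_1$ norm and $O(\Delta^{-(d+1)/2})$ in the Euclidean norm. The former is the order of the size of a grid of spacing $\Delta$ on the whole free region, although the goal occupies a quarter of that region and a straight path reaches it.

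\subsection{Different Sampling Strategies}

\citet{PKP} suggest raising the probability of selecting the right node. We give one limit on this idea and one way to carry it out. The proofs are in the appendices.

Call a rule \emph{blind} if it draws indices $I_j\in\{0,\dots,j-1\}$, with any joint law, independently of all the $u_j$ and $\xi_j$. Iteration $j$ then expands the node created at iteration $I_j$, where index $0$ means the root. If that iteration created no node, iteration $j$ does nothing. Independent uniform indices satisfy Lemma~\ref{l:select} with $\pi_j=1/j$. They therefore give asymptotic optimality when $\Delta_j\to0$ and $\sum\Delta_j/j=\infty$. No other choice of indices does better.

\begin{thm}
\label{th:blind}
If $\sum\Delta_j/j<\infty$, then for every blind rule $\lim D_N>D^*$ almost surely on $P_2$.
\end{thm}

On the other hand, a small change to Euclidean RRT removes the dimension from the threshold. Draw independent uniform points $Y_1,Y_2,\dots$ in $\Omega$ once, generating them as needed. At each iteration use $Y_i$ as the target with probability $1/(i(i+1))$. Given these points, the law of the target almost surely has a dense set of atoms.

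\begin{thm}
\label{th:atoms}
Let the schedule tend to zero, and use the Euclidean norm. On each problem, let the targets be independent with a common law whose atoms are dense in $\Omega$. Then RRT is complete, and state-cost RRT is asymptotically optimal, each if and only if $\sum\Delta_j=\infty$. With a constant schedule, Theorem~\ref{th:rate}(a) holds with $a=1$, with constants that also depend on the law of the targets.
\end{thm}

\section{Summary and Discussion}
\label{s:summary}

For Lipschitz problems and planners without pruning, the rate at which the integration time may decrease to zero depends strongly on the selection rule. Uniform selection tolerates roughly $1/\log j$. Completeness of RRT tolerates $j^{-1/d}$ in a norm with a vertex, at least $j^{-2/(d+1)}$ in the Euclidean norm, and $1/j$ in the Euclidean norm with reused targets. Norms with a vertex are the worst possible norms for completeness. They arise whenever a scalar coordinate, such as a cost, enters the distance as a separate summand.

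We have not determined the threshold for Euclidean RRT with fresh uniform targets. The condition $\sum\Delta_j=\infty$ is necessary, and $\sum\Delta_j^{(d+1)/2}=\infty$ is sufficient. The shielding argument does not apply there, because a node whose children all lie below it still attracts a cone of targets above it. We suspect that $\sum\Delta_j=\infty$ suffices, but we have no proof. We have also not treated pruning, goal biasing or best-input extension, and our lower bounds do not cover these variants.

\appendix
\section*{Appendix A: Proof of Theorem~\ref{th:blind}}

Fix $\Lambda\ge1$. By dominated convergence we can choose $\epsilon$ so that the variables $X_j=\Lambda\xi_j\psi(F(u_j))$ satisfy $\E e^{X_j}\le1$. Condition on the indices $I_j$. Put $S_0=0$ and $S_j=S_{I_j}+X_j$, whether or not the nodes in question exist. Each $S_j$ is a sum of independent variables $X_i$, so $\E e^{S_j}\le1$. Let
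\[
R=\max\Big\{0,\ \sup_{j\ge1}\big(S_j-2\log(j+1)\big)\Big\}.
\]
Then $R\le\sum_{j\ge1}e^{S_j}/(j+1)^2$, and hence $\E R\le1$.

Let $v$ be a node whose branch was created at iterations $j_1<\dots<j_l$. Set $j_0=0$, and read $\Delta_{j_{l+1}}$ as $0$. Summing by parts twice and using that the schedule is nonincreasing,
\begin{align*}
\Lambda\psi(v)&=\sum_{i=1}^l\Delta_{j_i}X_{j_i}=\sum_{i=1}^l(\Delta_{j_i}-\Delta_{j_{i+1}})S_{j_i}\\
&\le\Delta_1R+2\sum_{i=1}^l\Delta_{j_i}\log\frac{j_i+1}{j_{i-1}+1}\le\Delta_1R+2\sum_{j\ge1}\frac{\Delta_j}{j}.
\end{align*}
By \eqref{e:nearopt} and Markov's inequality,
\[
\Pr(D_N\to D^*)\le\frac8\Lambda\Big(\Delta_1+2\sum_{j\ge1}\frac{\Delta_j}{j}\Big).
\]
Since $\Lambda$ is arbitrary, this probability is zero. \qed

\section*{Appendix B: Proof of Theorem~\ref{th:atoms}}

Every node lies within $\sup\|f\|\sum\Delta_j$ of $x_0$ in state space. So if the sum is finite, the planner fails on any problem whose goal is farther away than this.

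For the converse, take $\phi,\gamma,T,r,L$ from Section~\ref{s:upper}. Choose a partition $0=t_0<\dots<t_l=T$ that contains the switches of $\phi$ in $[0,T]$. Let $\sigma_i=t_{i+1}-t_i$, $\sigma=\max\sigma_i$ and $\phi_i=\phi(t_i)$. Choose atoms $y_i$ within $(\min_s\sigma_s)^2$ of $\gamma(t_i)$. Then
\[
y_{i+1}-y_i=\sigma_i\big(F(y_i,\phi_i)+O(\sigma)\big),
\]
where implied constants here and below do not depend on the partition. Let $\rho_i$ be the current distance from $y_i$ to the set of nodes, and put
\[
R_i=r^2\exp\big((2L+2)(t_i-T)\big).
\]
Note that $R_0$ does not depend on the partition. For small $\sigma$ we have $\|y_i-\gamma(t_i)\|\le r$ for all $i$, and $\rho_0^2\le R_0$ because of the root.

As long as no node lies in $G$, we have $\rho_l^2>r^2=R_l$. So there is an $i$ with $\rho_i^2\le R_i$ and $\rho_{i+1}^2>R_{i+1}$. For any node $v$ nearest to $y_i$,
\begin{align*}
(2L+2)\sigma_iR_i\le R_{i+1}-R_i&<\|y_{i+1}-v\|^2-\|y_i-v\|^2\\
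&=2\sigma_i\langle y_i-v,F(y_i,\phi_i)\rangle+O(\sigma\sigma_i).
\end{align*}
Using the Lipschitz bound and $\|y_i-v\|^2\le R_i$, we obtain
\[
2\langle y_i-v,F(v,\phi_i)\rangle\ge2R_i-O(\sigma)\ge R_0 ,
\]
provided that $\sigma$ is small enough. Fix such a partition and the atoms $y_i$.

Since $F$ is bounded and Lipschitz, there are $\eta,\Delta_*>0$ with the following property. If $|u_j-\phi_i|\le\eta$ and $\Delta_j\le\Delta_*$, then the edge from $v$ stays within $3r$ of $\gamma(t_i)$, and along it the squared distance to $y_i$ falls at rate at least $R_0/2$. In particular the edge is accepted.

While no node lies in $G$, call an iteration with $\Delta_j\le\Delta_*$ successful if its target is $y_i$ for the least index $i$ as above, if $|u_j-\phi_i|\le\eta$, and if $\xi_j\ge1/2$. There are finitely many $y_i$ and each is an atom, so success has conditional probability at least a constant $b>0$. A success lowers $\sum_i\rho_i^2$ by at least $R_0\Delta_j/4$. This sum is nonnegative, never increases, and starts at no more than $(l+1)\diam(\Omega)^2$. Hence the sum of $\Delta_j$ over successful iterations is bounded by a constant.

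The last paragraph of the proof of Lemma~\ref{l:track} now applies, with $A=\{V_N\cap G=\emptyset\}$, and gives that lemma with $\pi_j=1$. The remaining claims follow as in Theorems~\ref{th:main} and~\ref{th:rate}. \qed

\end{document}
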